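# Short proofs of two reformulations in Wasserstein distributionally robust optimization and mean-variance portfolio selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fonseca and Junca reformulate as a convex program a mean-variance problem whose ambiguity set is a 2-Wasserstein ball on the real line, centered at the empirical distribution of the portfolio return. We prove their theorem, with a misprinted factor $1/N$ restored, from the Cauchy–Schwarz and triangle inequalities and two explicit perturbations. The proof uses no duality, quantile functions or auxiliary optimization problem, and it covers samples with zero variance. We also give a short proof of the duality theorem on which their argument rests, for an empirical center, a positive radius and any real-valued measurable cost function. The optimal multiplier is written down directly. Both theorems are known, and our contribution is the simplification of their proofs.

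**Keywords:** Optimization, Wasserstein distance, mean-variance model, duality

## 1 Introduction

Consider choosing $x\in\mathbb X$ so as to minimize the expectation of a cost $f(x,\xi)$, where the distribution of $\xi$ is known only through a sample $\widehat\xi_1,\dots,\widehat\xi_N$. Distributionally Robust Optimization (DRO) replaces the unknown distribution by the least favorable member of an ambiguity set $\mathcal D$:

$$\inf_{x\in\mathbb X}\ \sup_{\mathbb Q\in\mathcal D}\ \mathbb E_{\mathbb Q}[f(x,\xi)].\tag{1}$$

Our ambiguity sets are balls for the following distance.

**Definition 1** (Wasserstein distance). *Let $(\Xi,d)$ be a metric space and $p\in[1,\infty)$. For Borel probability measures $\mathbb P,\mathbb Q$ on $\Xi$, set*

$$W_p^p(\mathbb P,\mathbb Q):=\inf\ \mathbb E[d^p(X,Y)],$$

*where the infimum runs over all couplings, that is, pairs $(X,Y)$ with $X\sim\mathbb P$ and $Y\sim\mathbb Q$. We write $\mathcal B_r(\mathbb P):=\{\mathbb Q: W_p(\mathbb P,\mathbb Q)\le r\}$.*

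Let $\widehat{\mathbb P}_N:=\frac1N\sum_{i=1}^N\delta_{\widehat\xi_i}$. Two theorems have a claim to be the main one in the paper of Fonseca and Junca [5]. Their Theorem 2.1 is their own principal result, on portfolios. Their Theorem 1.1, labeled "Main Theorem", is a duality result quoted from the literature. We prove both, independently of each other, and keep their numbering.

**Theorem 1.1.** *Let $\varepsilon>0$, and let $f(x,\cdot):\Xi\to\mathbb R$ be Borel measurable for each $x\in\mathbb X$. Then, for each $x$,*

$$\sup_{\mathbb Q\in\mathcal B_\varepsilon(\widehat{\mathbb P}_N)}\mathbb E_{\mathbb Q}[f(x,\xi)]=\min_{\lambda\ge0}\left\{\lambda\varepsilon^p+\frac1N\sum_{i=1}^N\sup_{\xi\in\Xi}\Big(f(x,\xi)-\lambda d^p(\xi,\widehat\xi_i)\Big)\right\},\tag{2}$$

*where both sides may be $+\infty$. Hence (1) with $\mathcal D=\mathcal B_\varepsilon(\widehat{\mathbb P}_N)$ is equivalent to*

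$$\begin{cases}\inf\limits_{x\in\mathbb X,\ \lambda\ge0,\ s\in\mathbb R^N}&\lambda\varepsilon^p+\frac1N\sum_{i=1}^Ns_i\\ \text{subject to}&\sup\limits_{\xi\in\Xi}\big(f(x,\xi)-\lambda d^p(\xi,\widehat\xi_i)\big)\le s_i,\quad i=1,\dots,N.\end{cases}\tag{3}$$

Distributions under which the expectation is undefined are left out of the supremum. The proof shows that the ball contains none when (2) is finite.

In [5], the cost is assumed to be a maximum of concave functions, or Lipschitz on a compact set, or upper semicontinuous, following [12], [10] and [3] respectively. We need only measurability, which (1) already presupposes. This generality is known: see Gao and Kleywegt [6], and Zhang, Yang and Gao [16], whose proof is the simplest we know.

Our principal concern is the robust version of the Markowitz model [11]. Blanchet, Chen and Zhou [2] obtained its convex form by duality, for a ball of distributions of the whole return vector. Fonseca and Junca independently reached the same form for a one-dimensional ball that depends on the portfolio. Wu, Li and Mao [15] show that the one-dimensional ball is the projection of the other, and Hu [8] simplifies the duality argument of [2]. The closest earlier work avoids duality by describing all attainable pairs of means and standard deviations [7, 9, 13]. Our proof is a pared-down version of that approach, which bounds each moment separately in one line.

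Section 2 states the portfolio theorem and two corollaries. Section 3 compares our proofs with earlier ones, and Section 4 concludes. Appendices A and B contain the proofs, which rely on none of the cited results.

## 2 The robust mean-variance model

Let $\widehat\xi_1,\dots,\widehat\xi_N\in\mathbb R^m$ be observed returns, $\mu\in\mathbb R$ a target return, and $\varepsilon\ge0$. Portfolios range over $\Delta:=\{x\in\mathbb R^m: x\ge0,\ \sum_jx_j=1\}$, and $\|\cdot\|$ is the Euclidean norm. The empirical distribution of the return of $x$ is $\widehat{\mathbb P}_N^x:=\frac1N\sum_i\delta_{\langle x,\widehat\xi_i\rangle}$. With balls taken for $p=2$ on $\Xi=\mathbb R$, the model of [5] is

$$\begin{cases}\min\limits_{x\in\Delta}&\sup\limits_{\mathbb Q\in\mathcal B_{\varepsilon\|x\|}(\widehat{\mathbb P}_N^x)}\operatorname{Var}_{\mathbb Q}[\zeta]\\ \text{subject to}&\inf\limits_{\mathbb Q\in\mathcal B_{\varepsilon\|x\|}(\widehat{\mathbb P}_N^x)}\mathbb E_{\mathbb Q}[\zeta]\ge\mu,\end{cases}\tag{4}$$

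where $\zeta$ has distribution $\mathbb Q$.

**Theorem 2.1.** *Problem (4) has the same feasible set and the same objective function as the convex problem*

$$\begin{cases}\min\limits_{x\in\Delta}&\left(\sqrt{\frac1N\sum_{i=1}^N\langle x,\widehat\xi_i\rangle^2-\frac1{N^2}\Big(\sum_{i=1}^N\langle x,\widehat\xi_i\rangle\Big)^2}+\varepsilon\|x\|\right)^2\\ \text{subject to}&\frac1N\sum_{i=1}^N\langle x,\widehat\xi_i\rangle-\varepsilon\|x\|\ge\mu.\end{cases}\tag{5}$$

The factor $1/N$ in the constraint is missing from display (7) of [5]. This is a misprint, since the factor is present in displays (8) and (20) there. It cannot be dropped: for $m=1$, $N=2$, $\widehat\xi_1=\widehat\xi_2=\mu=1$ and $\varepsilon=1/2$, problem (4) is infeasible, while the misprinted constraint holds.

Let $\bar\xi:=\frac1N\sum_i\widehat\xi_i$, and let $K$ be the $m\times N$ matrix with columns $(\widehat\xi_i-\bar\xi)/\sqrt N$. The two corollaries in [5] take the following form, which requires no matrix factorization.

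**Corollary 2.1.1.** *Problem (4) consists of minimizing $(\|K^Tx\|+\varepsilon\|x\|)^2$ over the $x\in\Delta$ with $\langle x,\bar\xi\rangle-\varepsilon\|x\|\ge\mu$.*

**Corollary 2.1.2.** *Problem (4) is feasible if and only if $\varepsilon\le\max_{x\in\Delta}\big(\langle x,\bar\xi\rangle-\mu\big)/\|x\|$.*

These three statements are proved in Appendix A.

## 3 Comparison with earlier proofs

### 3.1 The mean-variance theorem

The proof in [5] fixes the mean of $\mathbb Q$ and applies conic duality, followed by Theorem 1.1. It then minimizes over two multipliers and finally maximizes over the mean. None of these steps occurs in Appendix A.

The shortest earlier route that we know starts from Gelbrich's inequality [7], which on the line reads

$$(a_{\mathbb Q}-a_{\mathbb P})^2+(\sigma_{\mathbb Q}-\sigma_{\mathbb P})^2\le W_2^2(\mathbb P,\mathbb Q)$$

for means $a$ and standard deviations $\sigma$. One proves this inequality, shows that it is sharp for increasing affine images of $\mathbb P$, and reads off the extreme moments from the resulting disc. Nguyen, Shafiee, Filipović and Kuhn [13] develop this approach in any dimension, and prove sharpness for nonsingular covariance. Jiang, Zhang and Zou [9, Remark 3.1] treat the line with $\sigma_{\mathbb P}>0$, using the quantile formula for $W_2$ and a correlation identity from [1]. Sharp moment bounds also appear in Pesenti and Jaimungal [14].

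In (4), the objective and the constraint have separate worst-case distributions, so the joint description is unnecessary. We therefore dispense with Gelbrich's inequality, its equality case and the quantile formula. Our construction also covers $\sigma_{\mathbb P}=0$, which occurs for a riskless portfolio. In that case no affine image of $\mathbb P$ has positive variance.

The ingredients that remain are classical. Translations and dilations are the extremal laws in [9, 13], and our variance estimate is an instance of the Lipschitz bound of Chu, Lin and Toh [4, Theorem 3.1(b)]. The saving over the duality proofs is large, while the saving over the Gelbrich route is modest.

### 3.2 The duality theorem

Zhang, Yang and Gao [16] show that the worst-case value is concave in the transport budget. They apply the Legendre transform twice and invoke an interchangeability principle. Their theorem allows non-empirical centers, which ours does not. For an empirical center the interchangeability step is immediate, but the concavity lemma and the biconjugation theorem remain.

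Appendix B needs neither of these. It keeps the budget fixed, defines the multiplier as an infimum of ratios, and verifies it by mixing two displaced copies of the sample. The comparison of ratios is borrowed from the classical one-dimensional extension step in the Hahn–Banach theorem. Splitting mass between two destinations also appears in the constructive proof of [6].

## 4 Conclusions

The robust mean-variance reformulation follows from two one-line estimates, attained by a translation and by a centered perturbation. The duality theorem is not needed for it. For an empirical center and a positive radius, that theorem has its own short proof, in which strong duality is obtained from finitely supported distributions alone.

## References

[1] C. Bernard, S. M. Pesenti, and S. Vanduffel. Robust distortion risk measures. *Mathematical Finance*, 34(3):774–818, 2024.

[2] J. Blanchet, L. Chen, and X. Y. Zhou. Distributionally robust mean-variance portfolio selection with Wasserstein distances. *Management Science*, 68(9):6382–6410, 2022.

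[3] J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 44(2):565–600, 2019.

[4] H. T. M. Chu, M. Lin, and K.-C. Toh. Wasserstein distributionally robust optimization and its tractable regularization formulations. *arXiv:2402.03942*, 2024.

[5] D. F. Fonseca and M. Junca. Distributionally Robust Optimization based in Wasserstein metric applied to portfolio optimization. Preprint.

[6] R. Gao and A. J. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Mathematics of Operations Research*, 48(2):603–655, 2023.

[7] M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Mathematische Nachrichten*, 147:185–203, 1990.

[8] Z. Hu. Mean-variance portfolio selection: statistical properties and distributionally robust optimization. *arXiv:2610.15025*, 2026.

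[9] W. Jiang, Y. Zhang, and Z. Zou. Extremal mean-variance functionals over Wasserstein balls: applications to risk sharing. *arXiv:2609.23571*, 2026.

[10] F. Luo and S. Mehrotra. Decomposition algorithm for distributionally robust optimization using Wasserstein metric with an application to a class of regression models. *European Journal of Operational Research*, 278(1):20–35, 2019.

[11] H. Markowitz. Portfolio selection. *Journal of Finance*, 7(1):77–91, 1952.

[12] P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. *Mathematical Programming*, 171:115–166, 2018.

[13] V. A. Nguyen, S. Shafiee, D. Filipović, and D. Kuhn. Mean-covariance robust risk measurement. *arXiv:2112.09959*, 2021.

[14] S. M. Pesenti and S. Jaimungal. Portfolio optimisation within a Wasserstein ball. *arXiv:2012.04500*, 2020.

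[15] Q. Wu, J. Y.-M. Li, and T. Mao. On generalization and regularization via Wasserstein distributionally robust optimization. *arXiv:2212.05716*, 2022.

[16] L. Zhang, J. Yang, and R. Gao. A simple and general duality proof for Wasserstein distributionally robust optimization. *arXiv:2205.00362*, 2022.

## A Proof of Theorem 2.1

### A.1 Worst-case mean and variance on the line

Write $\|Z\|_2:=(\mathbb E[Z^2])^{1/2}$ for a random variable $Z$.

**Lemma A.1.** *Let $\mathbb P$ be a distribution on $\mathbb R$ with mean $a$ and standard deviation $\sigma<\infty$, and let $r\ge0$. For the 2-Wasserstein ball,*

$$\min_{\mathbb Q\in\mathcal B_r(\mathbb P)}\mathbb E_{\mathbb Q}[\zeta]=a-r\qquad\text{and}\qquad\max_{\mathbb Q\in\mathcal B_r(\mathbb P)}\operatorname{Var}_{\mathbb Q}[\zeta]=(\sigma+r)^2.$$

*Proof.* Let $\mathbb Q\in\mathcal B_r(\mathbb P)$, and let $X\sim\mathbb P$, $Y\sim\mathbb Q$ be any coupling with $\|Y-X\|_2<\infty$. The Cauchy–Schwarz and triangle inequalities give

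$$a-\mathbb E[Y]=\mathbb E[X-Y]\le\|Y-X\|_2,\qquad\sqrt{\operatorname{Var}[Y]}\le\|Y-a\|_2\le\sigma+\|Y-X\|_2.$$

Taking the infimum over couplings yields $\mathbb E_{\mathbb Q}[\zeta]\ge a-r$ and $\operatorname{Var}_{\mathbb Q}[\zeta]\le(\sigma+r)^2$.

For attainment, realize $\mathbb P$ as the law of $X=a+\sigma U$, where $U$ has mean $0$ and variance $1$. If $\sigma>0$, this is the usual standardization. If $\sigma=0$, let $U=\pm1$ with equal probabilities. The variables

$$X-r\qquad\text{and}\qquad X+rU=a+(\sigma+r)U$$

are at $L^2$ distance $r$ from $X$, so their laws lie in $\mathcal B_r(\mathbb P)$. The first has mean $a-r$, and the second has variance $(\sigma+r)^2$. □

### A.2 The proof

*Proof of Theorem 2.1 and Corollary 2.1.1.* The distribution $\widehat{\mathbb P}_N^x$ has mean $\langle x,\bar\xi\rangle$ and variance

$$\frac1N\sum_{i=1}^N\langle x,\widehat\xi_i\rangle^2-\langle x,\bar\xi\rangle^2=\frac1N\sum_{i=1}^N\langle x,\widehat\xi_i-\bar\xi\rangle^2=\|K^Tx\|^2.$$

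By Lemma A.1 with $r=\varepsilon\|x\|$, the constraint in (4) is $\langle x,\bar\xi\rangle-\varepsilon\|x\|\ge\mu$, and the objective is $(\|K^Tx\|+\varepsilon\|x\|)^2$. This is (5). The left side of the constraint is concave, and the objective is the square of a nonnegative convex function. Hence the problem is convex. □

*Proof of Corollary 2.1.2.* Since $\|x\|>0$ on $\Delta$, the constraint says that $\varepsilon\le(\langle x,\bar\xi\rangle-\mu)/\|x\|$. The right side is continuous, so it attains its maximum on the compact set $\Delta$. □

## B Proof of Theorem 1.1

Fix $x$ and omit it from the notation. Let $v$ be the left side of (2), and let $D(\lambda)$ be the expression in braces. Note that $v\ge\mathbb E_{\widehat{\mathbb P}_N}[f]>-\infty$.

**Step 1. We have $v\le D(\lambda)$ for every $\lambda\ge0$.** We may assume that $D(\lambda)<\infty$, so that $s(u):=\sup_\xi\big(f(\xi)-\lambda d^p(\xi,u)\big)$ is finite at every sample point $u$. Let $\mathbb Q$ be in the ball. For any coupling $X\sim\widehat{\mathbb P}_N$, $Y\sim\mathbb Q$ of finite cost,

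$$f(Y)\le s(X)+\lambda d^p(X,Y)\quad\text{almost surely}.$$

The right side is integrable, so $\mathbb E_{\mathbb Q}[f]$ is defined. Taking expectations and then the infimum over couplings gives $\mathbb E_{\mathbb Q}[f]\le D(\lambda)$.

This proves (2) if $v=\infty$, so suppose from now on that $v$ is finite.

**Step 2. We have $D(\lambda^*)\le v$ for some $\lambda^*\ge0$.** For $z\in\Xi^N$, define

$$g(z):=\varepsilon^p-\frac1N\sum_{i=1}^Nd^p(z_i,\widehat\xi_i),\qquad h(z):=v-\frac1N\sum_{i=1}^Nf(z_i).$$

Maximizing in each coordinate gives $D(\lambda)-v=\sup_z\big(\lambda g(z)-h(z)\big)$. It therefore suffices to find $\lambda^*\ge0$ with $h\ge\lambda^*g$ on $\Xi^N$.

Given $z,w\in\Xi^N$ and $t\in[0,1]$, send a fraction $t$ of the mass at each $\widehat\xi_i$ to $z_i$, and the rest to $w_i$. If this transport costs at most $\varepsilon^p$, the resulting distribution lies in the ball and gives $f$ an expectation of at most $v$. In other words,

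$$tg(z)+(1-t)g(w)\ge0\quad\Longrightarrow\quad th(z)+(1-t)h(w)\ge0.\tag{6}$$

Set

$$\lambda^*:=\inf\left\{\frac{h(w)}{g(w)}\ :\ w\in\Xi^N,\ g(w)>0\right\}.$$

The set is nonempty because $g(\widehat\xi_1,\dots,\widehat\xi_N)=\varepsilon^p>0$. Its elements are nonnegative by (6) with $t=0$. Thus $0\le\lambda^*<\infty$.

If $g(z)>0$, then $h(z)\ge\lambda^*g(z)$ by definition. If $g(z)\le0$, take any $w$ with $g(w)>0$ and put $t=g(w)/(g(w)-g(z))\in(0,1]$. Then $tg(z)+(1-t)g(w)=0$, so (6) gives

$$h(z)\ge\frac{h(w)}{g(w)}\,g(z).$$

Letting the ratio tend to $\lambda^*$ yields $h(z)\ge\lambda^*g(z)$ in this case too. This proves (2).

Finally, for fixed $x$ and $\lambda$, the infimum over $s$ in (3) equals $D(\lambda)$, with the value $+\infty$ when no $s$ is feasible. Taking infima over $\lambda$ and $x$ gives the equivalence of (1) and (3). □
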